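# On Withholding Information under the Self-Adaptive Perception Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-adaptive perception loss function (PLF-SA) compares each reconstructed frame with the conditional law of the source frame given the earlier reconstructions. The decoder therefore shapes the reference against which it is judged. We ask whether it should keep part of what it knows out of its outputs, and answer this for Gauss-Markov sources with zero perception loss. We find the minimum long-run mean squared error in closed form for every compression rate $R$ and every common-randomness rate $C$. The solution has three regimes. Optimal codes withhold a positive amount of information per pixel and per frame exactly when $\ln(2e^R-e^{-R})<C<\infty$, and all optimal codes withhold the same amount. We also solve the corresponding problems for the joint-distribution and framewise-marginal criteria. In the long run, the self-adaptive criterion is strictly the most costly of the three whenever $C>0$.

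## 1. Introduction

Rate-distortion-perception theory measures realism by comparing the distributions of a source and its reconstruction (Blau & Michaeli, 2019). For causal video compression, Salehkalaibar et al. (2023) studied two perception loss functions, based on the framewise marginal distributions (PLF-FMD) and on the joint distribution (PLF-JD). The first ignores temporal consistency, and the second carries early errors into later frames. Salehkalaibar et al. (2025) proposed PLF-SA to avoid both defects. Stavrou & He (2026) then obtained the nonanticipative rate-distortion-perception function of scalar Gauss-Markov sources for a conditional version of this criterion, which agrees with PLF-SA at zero loss.

These works assume unlimited common randomness, and their Gaussian solutions treat the past reconstructions as the decoder's entire memory. Limited common randomness has been studied for memoryless sources (Saldi et al., 2015; Wagner, 2022), including settings with side information (Hamdi et al., 2025) and vector Gaussian sources (Wang et al., 2026). In those problems the target distribution is fixed in advance. Under PLF-SA it depends on the code: outputs that reveal less about the decoder's state leave a wider target for the next frame.

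We study whether a decoder can profit from this freedom indefinitely. The closest earlier notion is the *unutilized information* of Freirich et al. (2023), which a causal filter accumulates when it must conform to its own past under PLF-JD. Here the question is whether a decoder should create such a backlog deliberately. Our results are as follows.

- *Exact Long-Run Distortion*: We determine the optimal distortion under each of the three PLFs for all $(R,C)$. For PLF-SA, the case $C=\infty$ is the steady state of the zero-loss solution of Stavrou & He (2026). Letting the temporal correlation vanish gives the Gaussian formula of Wagner (2022).

- *The Withholding Phenomenon*: Below a threshold on $C$, an optimal decoder discloses everything it knows about the next frame. For every finite $C$ above it, full disclosure is strictly suboptimal. The threshold does not depend on the temporal correlation.

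- *Reversal of the Distortion Ordering*: PLF-SA can recover from a poor first frame faster than PLF-JD. Its long-run distortion is nevertheless larger whenever $C>0$, by a factor that can approach two.

The main difficulty is that the target distribution can be a mixture over a codebook, which need not be Gaussian or independent across pixels. The converse therefore tracks both its entropy power and its variance. The matching scheme is a two-layer tree code with one layer kept hidden.

## 2. System Model

Logarithms are natural, $X^j=(X_1,\dots,X_j)$, and $\mathcal N(\mu,s)$ is the Gaussian law whose covariance is $s$ times the identity. The source consists of $T$ frames in $\mathbb R^n$:

$$X_1\sim\mathcal N(0,\sigma^2),\qquad X_{j+1}=\rho X_j+W_j .$$

Here $0<\rho<1$, and the $W_j\sim\mathcal N(0,q)$ are independent innovations with $q=(1-\rho^2)\sigma^2$.

The encoder and decoder share a key $K$, and each has private randomness. These three variables and the source are independent. The discrete message $M_j$ is a function of $(X^j,K)$ and the encoder's randomness. The reconstruction $\hat X_j$ is a function of $F_j:=(K,M^j)$ and the decoder's randomness. We put $F_0=K$.

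The rate, key rate and distortion of a code are, respectively,

$$\frac1{nT}\sum_{j=1}^T H(M_j|F_{j-1}),\qquad \frac{H(K)}{nT},\qquad D=\frac1{nT}\sum_{j=1}^T\mathbb E\|X_j-\hat X_j\|^2 .$$

A non-discrete key has infinite rate. The converse thus covers variable-length prefix-free messages, while our schemes use fixed-length messages.

The three zero-loss conditions are imposed exactly, on whole frames, for every $j$:

$$\begin{aligned}
&\text{0-PLF-FMD:}&& P_{\hat X_j}=P_{X_j},\\
&\text{0-PLF-JD:}&& P_{\hat X^j}=P_{X^j},\\
&\text{0-PLF-SA:}&& P_{\hat X^{j-1}\hat X_j}=P_{\hat X^{j-1}X_j}.
\end{aligned}$$

**Definition 2.1 (Long-run distortion).** Let $0<R<\infty$ and $0\le C\le\infty$. A sequence of codes is *admissible* if $T\to\infty$ and the upper limits of its rates and key rates are at most $R$ and $C$. The dimension $n$ may vary along the sequence. We write $D_{\rm SA}(R,C)$ for the infimum of $\limsup D$ over admissible sequences satisfying 0-PLF-SA, and call a sequence attaining it *optimal*. The functions $D_{\rm JD}$ and $D_{\rm FMD}$ are defined in the same way.

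**Definition 2.2 (Withheld information).** The withheld information of a code is

$$\Omega=\frac1{nT}\sum_{j=1}^T I(X_j;F_{j-1}\mid\hat X^{j-1}).$$

It measures how much more the decoder knows about the coming frame than a viewer of its outputs does.

## 3. Long-Run Distortion Functions

Define

$$\Delta(R)=\frac{q}{e^{2R}-\rho^2},\qquad \Pi(R)=e^{2R}\Delta(R)=\rho^2\Delta(R)+q .$$

These are the steady-state filtering and prediction errors without a perception constraint (Gorbunov & Pinsker, 1974). We omit the argument when it is $R$. Also put

$$y=e^{-2(R+C)},\qquad b=\sqrt{1-y},\qquad \Lambda=\Delta+\frac{\Pi-\Delta}{1-\rho^2y},$$

$$g(\lambda)=2\lambda-2b\sqrt{\lambda(\lambda-\Delta)}.$$

Since $\Pi-\Delta=(1-\rho^2)(\sigma^2-\Delta)$, we have $\Pi\le\Lambda<\sigma^2$, with $\Lambda=\Pi$ only for $C=\infty$. The function $g$ is strictly convex. Let $\lambda^*$ be its minimizer on $[\Pi,\Lambda]$.

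**Theorem 3.1.** *We have $D_{\rm SA}(R,C)=g(\lambda^*)$. Explicitly, let $C_1=\ln(2e^R-e^{-R})$, and let $C_2>C_1$ be the unique positive solution of*

$$(e^{R+C}-1)\bigl(1-\rho^2e^{-2(R+C)}\bigr)=2(e^{2R}-1).$$

*Then*

$$D_{\rm SA}(R,C)=\begin{cases}
2\Pi\bigl(1-b\sqrt{1-e^{-2R}}\bigr), & 0\le C\le C_1,\\[2pt]
\Delta\bigl(1+e^{-(R+C)}\bigr), & C_1\le C\le C_2,\\[2pt]
2\Lambda-2b\sqrt{\Lambda(\Lambda-\Delta)}, & C_2\le C\le\infty .
\end{cases}$$

*Proof.* Appendices B.1 and C.2 prove that $D_{\rm SA}=g(\lambda^*)$. For $C=\infty$ the interval $[\Pi,\Lambda]$ is a point. For finite $C$, substituting $\lambda=\Delta(1+\cosh s)/2$ gives $g=\Delta(1+\cosh s-b\sinh s)$. Its unconstrained minimum is $\Delta(1+e^{-(R+C)})$, attained at

$$\lambda_0=\Delta(1+e^{R+C})/2 .$$

Finally, $\lambda_0\le\Pi$ is equivalent to $C\le C_1$, and $\lambda_0\ge\Lambda$ is equivalent to $C\ge C_2$. ∎

The next theorem shows that $\lambda^*$ describes every optimal sequence, not just our construction.

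**Theorem 3.2.** *Along every optimal sequence of 0-PLF-SA codes,*

$$\Omega\to\tfrac12\ln(\lambda^*/\Pi).$$

*This limit is positive if and only if $C_1<C<\infty$. Any admissible 0-PLF-SA sequence with $\Omega\to0$ satisfies $\liminf D\ge g(\Pi)$.*

*Proof.* See Appendix B.1. ∎

**Theorem 3.3.** *For the other two criteria,*

$$D_{\rm JD}(R,C)=2\sigma^2-2\sqrt{\bigl(\sigma^2-\Delta(R)\bigr)\bigl(\sigma^2-\Delta(R+C)\bigr)},$$

$$D_{\rm FMD}(R,C)=2\sigma^2-2\sigma\sqrt{\sigma^2-\Delta(R)} .$$

*Proof.* See Appendices B.2 and C.3. ∎

## 4. Distortion Analysis

### 4.1. The Withholding Phenomenon

In the scheme of Appendix C, $\lambda$ is the conditional variance that the next reconstruction must match. The distortion splits as

$$g(\lambda)=\Delta+y\lambda+\bigl(\sqrt{\lambda-y\lambda}-\sqrt{\lambda-\Delta}\bigr)^2 .$$

The first term is the decoder's estimation error. The second is private noise, needed because the messages and key can supply only a fraction $1-y$ of the required variance. The third is the cost of rescaling the estimate to supply that fraction. Withholding increases $\lambda$. This adds noise, but it reduces the rescaling cost as long as $y\lambda<\Delta$.

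*Small Key Rate* ($C\le C_1$): The added noise outweighs the saving, and $\lambda^*=\Pi$. At $C=0$ the distortion is $2\Delta$, matching the single-frame factor of two (Yan et al., 2021).

*Intermediate Key Rate* ($C_1<C<C_2$): The two effects balance at $\lambda_0$. The scheme hides one layer of the description and leaves the other open.

*Large Key Rate* ($C\ge C_2$): A still wider target would help, but accurate outputs necessarily reveal something about the source. This caps $\lambda$ at $\Lambda$. As $C\to\infty$, the private noise that masks the decoder's state disappears, and $\Lambda\to\Pi$. This is why the phenomenon is absent with unlimited common randomness.

### 4.2. Reversal of the Distortion Ordering

**Corollary 4.1.** *For all $(R,C)$,*

$$\Delta<D_{\rm FMD}\le D_{\rm JD}\le D_{\rm SA}\le2\Delta .$$

*Moreover, $D_{\rm FMD}=D_{\rm JD}$ if and only if $C=\infty$, and $D_{\rm JD}=D_{\rm SA}$ if and only if $C=0$. The supremum of $D_{\rm SA}/D_{\rm JD}$ over $(\rho,R,C)$ is $2$.*

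*Proof.* The claims about $D_{\rm FMD}$ follow directly from Theorem 3.3. At $C=0$ both other functions equal $2\Delta$, and both are nonincreasing in $C$. For $C>0$, consider

$$\phi(s,z)=2s-2\sqrt{(s-\Delta)(s-z)}.$$

This function increases in $z$, and strictly decreases in $s$ when $z\ne\Delta$. Put $\Delta'=\Delta(R+C)<\Delta$. Since $\Delta'=y\,\Pi(R+C)\le y\lambda^*$ and $\lambda^*<\sigma^2$,

$$D_{\rm SA}=\phi(\lambda^*,y\lambda^*)\ge\phi(\lambda^*,\Delta')>\phi(\sigma^2,\Delta')=D_{\rm JD}.$$

At $C=\infty$ the ratio is

$$\frac{D_{\rm SA}}{D_{\rm JD}}=\frac{1+\sqrt{1-\Delta/\sigma^2}}{1+\sqrt{1-e^{-2R}}}.$$

Take $\rho=e^{-\tau}$ and $R=r\tau$. As $\tau\to0$, the ratio tends to $1+\sqrt{r/(1+r)}$, which approaches $2$ as $r\to\infty$. ∎

The limit $\tau\to0$ corresponds to raising the frame rate at a fixed number of bits per second. The corollary does not conflict with the short-horizon comparisons of Salehkalaibar et al. (2025). For $\rho<1$, the effect of an initial error under PLF-JD can be made to decay geometrically, so it disappears from the long-run average.

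### 4.3. Numerical Example

For $\rho^2=0.99$ and $R=0.005$, the thresholds are $C_1\approx0.015$ and $C_2\approx0.095$. The table lists distortions divided by $\Delta$.

| | $C=0$ | $C=0.05$ | $C=0.2$ | $C=\infty$ |
|---|---|---|---|---|
| 0-PLF-FMD | 1.171 | 1.171 | 1.171 | 1.171 |
| 0-PLF-JD | 2 | 1.286 | 1.199 | 1.171 |
| 0-PLF-SA | 2 | 1.946 | 1.857 | 1.819 |
| 0-PLF-SA, lower bound without withholding | 2 | 1.955 | 1.903 | 1.819 |

At $C=0.2$, an optimal self-adaptive code obtains about 79% of the benefit of an unlimited key. A code without withholding obtains at most about 53%.

## 5. Conclusions

With a large but finite key rate, a decoder subject to PLF-SA must permanently withhold information in order to be optimal. Even then, its long-run distortion exceeds that under PLF-JD. Our converse holds for every $n$, including $n=1$, whereas achievability uses large $n$ and rates averaged over frames. Positive perception loss and spatially correlated frames are not treated.

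## Appendix A. An Entropy-Power Bound

Let $\mathsf N(X|U)=(2\pi e)^{-1}e^{2h(X|U)/n}$ denote conditional entropy power. We use four standard facts. In each, $X$ is square-integrable and $Z$ is standard Gaussian and independent of $(X,U)$.

- *Maximum entropy:* $\mathsf N(X|U)\le\frac1n\mathbb E\|X-\mathbb E[X|U]\|^2$.
- *Entropy power inequality (EPI):* $\mathsf N(X+tZ|U)\ge\mathsf N(X|U)+t^2$.
- *Continuity:* $h(X+tZ|U)\downarrow h(X|U)$ as $t\downarrow0$.
- *De Bruijn's identity:* for $\Sigma\succ0$, the gradient of $h(X+\Sigma^{1/2}Z|U)$ in $\Sigma$ is half the conditional Fisher information matrix of $X+\Sigma^{1/2}Z$.

The converse needs a lower bound on distortion at a given entropy power. Zou et al. (2026) prove a Gaussian comparison in the opposite direction, at a given covariance. The proof below uses Fisher information in the manner of Stam (1959), along an interpolation suggested by the rotation method of Geng & Nair (2014). Its notation is local to this appendix.

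**Lemma A.1.** *Let $X,Y\in\mathbb R^n$ be square-integrable and conditionally independent given $U$. Let $H$ be a function of $U$ with $P_{X|H}=P_{Y|H}$, and put $\nu=\mathsf N(X|H)$. Then*

$$\tfrac1n\mathbb E\|X-Y\|^2\ge2\nu-2\sqrt{\bigl(\nu-\mathsf N(X|U)\bigr)\bigl(\nu-\mathsf N(Y|U)\bigr)} .$$

*Proof.* Adding independent Gaussian noises of equal small variance to $X$ and $Y$ preserves the hypotheses. By continuity, we may therefore assume that all entropies are finite. Rescale so that $\nu=1$, and write $D=\frac1n\mathbb E\|X-Y\|^2$. It suffices to show that $D\ge D_0:=2-2ab$ whenever $a,b\in(0,1)$ satisfy

$$\mathsf N(X|U)\ge1-a^2,\qquad \mathsf N(Y|U)\ge1-b^2. \tag{1}$$

*Interpolation:* Take standard Gaussian vectors $G,Z_1,Z_2$, independent of each other and of $(X,Y,U)$. For $t>0$, set

$$G_1=aG+\sqrt{1-a^2}\,Z_1,\qquad G_2=bG+\sqrt{1-b^2}\,Z_2,$$

$$X_t=X+tG_1,\qquad Y_t=Y-G_2/t .$$

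Define

$$\alpha=\tfrac ba(1-a^2),\qquad\beta=\tfrac ab(1-b^2),\qquad c=\tfrac ba-1,\qquad d=1-\tfrac ab .$$

Then $\alpha-c=\beta+d=1-ab$ and $c-d\ge0$. Let

$$\begin{aligned}\Phi(t)={}&\alpha h(X_t|U,G)-\beta h(Y_t|U,G)-c\,h(X_t,Y_t|H)\\&+(c-d)h(Y_t|H)-n(1-ab)\ln t .\end{aligned}$$

*Derivative:* Write $\|\cdot\|_2$ for the $L^2$ norm and $\mathcal P$ for conditional expectation given $(X_t,Y_t,H)$. Introduce the scaled scores

$$\xi=t\,\nabla\ln p(X_t|U,G),\qquad \eta=t^{-1}\nabla\ln p(Y_t|U,G).$$

Given $(U,G)$ they are independent and centered, so $\xi,\eta,G$ are pairwise orthogonal. For a test function $f(X_t,Y_t,H)$, integration by parts gives

$$\mathbb E[\xi f]=-t\,\mathbb E\nabla_xf,\qquad \mathbb E[\eta f]=-t^{-1}\mathbb E\nabla_yf,$$

$$\mathbb E[Gf]=at\,\mathbb E\nabla_xf-bt^{-1}\mathbb E\nabla_yf .$$

Hence $(t^{-1}\mathcal P\xi,\;t\,\mathcal P\eta)$ is the score of $(X_t,Y_t)$ given $H$, and

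$$\mathcal P(G+a\xi-b\eta)=0. \tag{2}$$

The cross-covariance of the noises $tG_1$ and $-G_2/t$ does not depend on $t$. De Bruijn's identity therefore gives

$$\begin{aligned}t\Phi'(t)={}&\alpha(1-a^2)\|\xi\|_2^2+\beta(1-b^2)\|\eta\|_2^2-c\|\mathcal P\xi\|_2^2+c\|\mathcal P\eta\|_2^2\\&-(c-d)\|\mathbb E[\eta|Y_t,H]\|_2^2-n(1-ab).\end{aligned}$$

We combine three facts. First, $\|\mathbb E[\eta|Y_t,H]\|_2\le\|\mathcal P\eta\|_2$. Second, expanding the squares shows that

$$-c\|\mathcal P\xi\|_2^2+d\|\mathcal P\eta\|_2^2=\|\mathcal P(\xi-\eta)\|_2^2-\tfrac1{ab}\|\mathcal P(b\xi-a\eta)\|_2^2 .$$

Third, (2) gives $\mathcal P(b\xi-a\eta)=\mathcal P\bigl(b(1-a^2)\xi-a(1-b^2)\eta-abG\bigr)$. By contraction and orthogonality,

$$\tfrac1{ab}\|\mathcal P(b\xi-a\eta)\|_2^2\le\alpha(1-a^2)\|\xi\|_2^2+\beta(1-b^2)\|\eta\|_2^2+nab .$$

Together these yield $t\Phi'(t)\ge\|\mathcal P(\xi-\eta)\|_2^2-n$.

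Put $s=t+1/t$. Then

$$\mathbb E\langle\xi-\eta,X_t-Y_t\rangle=-ns,\qquad\|X_t-Y_t\|_2^2=n(s^2+D-D_0).$$

By Cauchy-Schwarz and the inequality $1/(1+z)\ge1-z$ for $z>-1$,

$$t\Phi'(t)\ge\frac{ns^2}{s^2+D-D_0}-n\ge-\frac{n(D-D_0)}{s^2}.$$

Since $\int_0^\infty dt/(ts^2)=1/2$, integration gives

$$\tfrac n2(D-D_0)\ge\Phi(0+)-\Phi(\infty), \tag{3}$$

once the two limits are shown to exist.

*Endpoints:* Subtract $\frac12\ln(2\pi e)$ per dimension from every entropy. This shifts $\Phi$ by a constant and makes $h(X|H)=h(Y|H)=0$. As $t\to0$, we have $h(X_t|U,G)\to h(X|U)$, and

$$h(Y_t|U,G)+n\ln t\to\tfrac n2\ln(1-b^2),\qquad h(Y_t|H)+n\ln t\to0 .$$

Also $h(X_t|Y_t,H)\to0$. Indeed, it is at most $h(X_t|H)\to0$, and it is at least

$$h(X|Y_t,G_1,H)\ge-I(Y;tY-G_2|G_1,H)\ge-\frac n2\ln\Bigl(1+\frac{t^2\,\mathbb E\|Y\|^2}{n(1-a^2b^2)}\Bigr).$$

The same arguments apply as $t\to\infty$, with $X$ and $Y$ exchanged. Thus

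$$\Phi(0+)=\alpha h(X|U)-\tfrac{n\beta}2\ln(1-b^2),\qquad\Phi(\infty)=\tfrac{n\alpha}2\ln(1-a^2)-\beta h(Y|U).$$

By (1), $\Phi(0+)\ge\Phi(\infty)$. Hence (3) gives $D\ge D_0$. ∎

## Appendix B. Converse Proofs

Fix a code with rate at most $R$ and key rate at most $C$ that satisfies one of the three conditions. Let $D_j=\frac1n\mathbb E\|X_j-\hat X_j\|^2$, and define

$$p_j=\mathsf N(X_j|F_{j-1}),\qquad\delta_j=\mathsf N(X_j|F_j),$$

$$\nu_j=\mathsf N(X_j|\hat X^{j-1}),\qquad\hat\delta_j=\mathsf N(\hat X_j|F_j,\hat X^{j-1}).$$

Let $p,\delta,\nu,\hat\delta$ be their geometric means over $j$. Also let

$$\mu_j=\mathbb E[X_j|\hat X^{j-1}],\qquad s_j=\tfrac1n\mathbb E\|X_j-\mu_j\|^2 .$$

A bar denotes an arithmetic mean over $j$.

The decoder's randomness is independent of $(X^T,F_T)$. Therefore additional conditioning on $\hat X^{j-1}$ changes neither $p_j$ nor $\delta_j$, and $X_j,\hat X_j$ are independent given $(F_j,\hat X^{j-1})$.

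*Rate Constraint:* Since $\frac n2\ln(p_j/\delta_j)\le H(M_j|F_{j-1})$, we have $\delta\ge e^{-2R}p$. The usual EPI step of sequential coding gives $p_{j+1}\ge\rho^2\delta_j+q$. In addition, $p_1=\sigma^2\ge\rho^2\delta_T+q$. The geometric mean is superadditive, so $p\ge\rho^2\delta+q$. Consequently,

$$p\ge\Pi,\qquad\delta\ge e^{-2R}p\ge\Delta. \tag{4}$$

*Key Constraint:* As $F_j$ is a function of $F_T$,

$$\sum_jI(F_j;\hat X_j|\hat X^{j-1})\le I(F_T;\hat X^T)\le H(F_T)\le nT(R+C).$$

The entropy power $\mathsf N(\hat X_j|\hat X^{j-1})$ equals $\nu_j$ under 0-PLF-SA and is at least $q$ under 0-PLF-JD. Hence

$$\hat\delta\ge y\nu\quad\text{(SA)},\qquad\hat\delta\ge yq\quad\text{(JD)}. \tag{5}$$

Both bounds are trivial when $C=\infty$.

### B.1. 0-PLF-SA

**Proposition B.1.** *Let $\lambda=\Pi e^{2\Omega}$ and $\kappa=b\sqrt{1-\Delta/\Lambda}\in(0,1)$. For every $n$ and $T$, a 0-PLF-SA code satisfies*

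$$D\ge g(\lambda), \tag{6}$$

$$\bigl(1-\rho^2(1-\kappa)^2\bigr)(\lambda-\Lambda)\le\rho^2\kappa\bigl(D-g(\Lambda)\bigr)+\sigma^2/T. \tag{7}$$

*Proof.* By definition, $\Omega=\frac12\ln(\nu/p)$. Thus (4) gives $\nu\ge\lambda$ and $\delta/\nu\ge\Delta/\lambda$.

Let $J$ be an independent uniform frame index. Apply Lemma A.1 with $X=X_J$, $Y=\hat X_J$, $H=(J,\hat X^{J-1})$ and $U=(H,F_J)$. Together with (5), it gives

$$D\ge2\nu\Bigl(1-\sqrt{(1-\delta/\nu)(1-\hat\delta/\nu)}\Bigr)\ge2\lambda\bigl(1-b\sqrt{1-\Delta/\lambda}\bigr)=g(\lambda).$$

Next, 0-PLF-SA implies $\frac1n\mathbb E\|\hat X_j-\mu_j\|^2=s_j$. The estimate $\mu_j+\kappa(\hat X_j-\mu_j)$ of $X_j$ therefore has per-pixel error $(1-\kappa)^2s_j+\kappa D_j$. Since $W_j$ is independent of $(X_j,\hat X^j)$,

$$s_{j+1}\le\rho^2\bigl((1-\kappa)^2s_j+\kappa D_j\bigr)+q .$$

Averaging over $j$, and using $s_1=\sigma^2$ and $\lambda\le\nu\le\bar s$, we obtain

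$$\bigl(1-\rho^2(1-\kappa)^2\bigr)\lambda\le\rho^2\kappa D+q+\sigma^2/T .$$

The definitions give $g(\Lambda)=2\Lambda(1-\kappa)$ and $\Lambda=\rho^2(1-\kappa^2)\Lambda+q$. Therefore

$$\bigl(1-\rho^2(1-\kappa)^2\bigr)\Lambda=\rho^2\kappa\, g(\Lambda)+q .$$

Subtraction proves (7). ∎

*Proof of the converse in Theorem 3.1 and of Theorem 3.2.* Take an admissible sequence with $\limsup D\le g(\lambda^*)$. Proposition B.1 applies with budgets $R+o(1)$ and $C+o(1)$, and its constants are continuous in the budgets.

Since $g(\lambda^*)\le g(\Lambda)$, inequality (7) gives $\limsup\Pi e^{2\Omega}\le\Lambda$. Every limit point $\lambda$ of $\Pi e^{2\Omega}$ thus lies in $[\Pi,\Lambda]$, and (6) gives $g(\lambda)\le g(\lambda^*)$. The minimizer is unique, so $\Pi e^{2\Omega}\to\lambda^*$. Then (6) forces $D\to g(\lambda^*)$.

This proves $D_{\rm SA}\ge g(\lambda^*)$. With the matching achievability in Appendix C.2, it also proves the limit in Theorem 3.2. That limit is positive exactly when $\Lambda>\Pi$ and $\lambda_0>\Pi$, that is, when $C_1<C<\infty$. The last claim of Theorem 3.2 follows from (6). ∎

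### B.2. 0-PLF-JD and 0-PLF-FMD

Put $k_j=\frac1n\mathbb E\langle X_j,\hat X_j\rangle$, so that $D=2\sigma^2-2\bar k$.

Under 0-PLF-FMD, conditioning on $F_j$ and applying Cauchy-Schwarz gives $k_j\le\sigma\sqrt{\sigma^2-\delta_j}$. By concavity and (4), $\bar k\le\sigma\sqrt{\sigma^2-\Delta}$, as required.

Under 0-PLF-JD, let $V_1=\hat X_1$ and $V_j=\hat X_j-\rho\hat X_{j-1}$. Then $V_j\sim\mathcal N(0,q_j)$ is independent of $\hat X^{j-1}$, where $q_1=\sigma^2$ and $q_j=q$ otherwise. Put

$$c_j=\tfrac1n\mathbb E\langle X_j,V_j\rangle=\tfrac1n\mathbb E\langle X_j-\mu_j,V_j\rangle .$$

With $k_0=0$, we have

$$c_j^2\le(s_j-\delta_j)(q_j-\hat\delta_j), \tag{8}$$

$$s_{j+1}\le\rho^2(s_j-c_j^2/q_j)+q, \tag{9}$$

$$k_j=\rho^2k_{j-1}+c_j, \tag{10}$$

where

- (8) follows from conditional independence given $(F_j,\hat X^{j-1})$, Cauchy-Schwarz for the two conditional means, and the maximum-entropy bound;
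- (9) follows by estimating $X_j$ with $\mu_j+(c_j/q_j)V_j$;
- (10) follows because $W_{j-1}$ is independent of $\hat X_{j-1}$.

Average these relations, using Cauchy-Schwarz, the arithmetic-geometric mean inequality, (4) and (5). Up to additive $O(1/T)$ terms depending only on $\sigma$ and $\rho$,

$$\bar c^{\,2}\le b^2q(\bar s-\Delta),\qquad(1-\rho^2)\bar s\le q-\rho^2\bar c^{\,2}/q,\qquad(1-\rho^2)\bar k=\bar c .$$

Eliminating $\bar s$ and $\bar c$ gives

$$\bar k^{\,2}\le(\sigma^2-\Delta)\frac{\sigma^2b^2}{1-\rho^2y}+O(1/T).$$

The fraction equals $\sigma^2-\Delta(R+C)$, which proves the converse in Theorem 3.3. ∎

## Appendix C. Achievability Proofs

We take $C<\infty$. The case $C=\infty$ follows by letting $C$ grow. The likelihood encoder and soft-covering method follow Cuff (2013). The final correction to exact realism is a sequential version of that in Wagner (2022).

An index of rate $r$ takes $\lceil e^{nr}\rceil$ values. We write $\approx$ when a total variation distance tends to zero as $n\to\infty$ with $T$ fixed. For conditional laws, the distance is averaged over the conditioning indices.

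### C.1. Soft Covering on a Tree

The following is a multilevel form of Cuff's superposition soft-covering lemma.

**Lemma C.1.** *Let $(V,B_1,\dots,B_J,O)$ be jointly Gaussian, with $V,B_1,\dots,B_J$ independent and $O$ nondegenerate given $(V,B^J)$. Take indices $l_1,\dots,l_J$ of rates $r_1,\dots,r_J$. Independently draw $\mathbf V\sim P_V^n$ and, for every $k$ and $l^k$, a codeword $\mathbf B_k(l^k)\sim P_{B_k}^n$. Suppose that*

$$r_1+\dots+r_k>I_k:=I(B^k;O|V),\qquad k=1,\dots,J .$$

*Then the expected total variation distance between $P^n_{O|V}(\cdot|\mathbf V)$ and the average over paths $l$ of $P^n_{O|VB^J}(\cdot|\mathbf V,\mathbf B^J(l))$ tends to zero.*

*Proof.* Draw $\mathbf O$ from $P^n_{O|V}(\cdot|\mathbf V)$, independently of the codewords, and put

$$\ell_k(l)=p(\mathbf O|\mathbf V,\mathbf B^k(l))/p(\mathbf O|\mathbf V).$$

Given $(\mathbf V,\mathbf O)$, this is a mean-one martingale along each path. Twice the expected distance equals $\mathbb E|\operatorname{avg}_l\ell_J(l)-1|$.

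Let $\tilde\ell(l)=\ell_J(l)$ if $\ell_k(l)\le e^{n(I_k+\eta)}$ for all $k$, and let $\tilde\ell(l)=0$ otherwise. For any $\eta>0$, a change of measure and the law of large numbers give $\mathbb E(\ell_J-\tilde\ell)\to0$.

Now condition on $(\mathbf V,\mathbf O)$. Paths with different first indices are independent. For paths whose common initial segment has length $k\ge1$, the martingale property gives

$$\mathbb E[\tilde\ell(l)\tilde\ell(l')]\le\mathbb E\bigl[\ell_k^2\,\mathbf 1\{\ell_k\le e^{n(I_k+\eta)}\}\bigr]\le e^{n(I_k+\eta)}.$$

Such pairs form a fraction at most $e^{-n(r_1+\dots+r_k)}$ of all pairs. For small $\eta$, the conditional variance of $\operatorname{avg}_l\tilde\ell(l)$ therefore tends to zero uniformly. The triangle inequality completes the proof. ∎

### C.2. 0-PLF-SA

We carry out the construction for $\lambda\in\{\lambda^*,\Lambda\}$. The second value is needed in Appendix C.3.

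*Parameters:* Set

$$\gamma=b\sqrt{\frac{\lambda}{\lambda-\Delta}},\qquad\theta=\frac{\gamma^2}{y\lambda}.$$

Choose $w\in[\lambda-\Pi,\lambda-\Delta]$ such that

$$\rho^2m=\lambda-\Pi,\qquad\text{where } m:=\frac w{1+\theta w}.$$

Such a $w$ exists by continuity. At the left endpoint, $\rho^2m\le\lambda-\Pi$. At the right endpoint,

$$\rho^2m=\rho^2y(\lambda-\Delta)\ge\lambda-\Pi, \tag{11}$$

because $\lambda\le\Lambda$. Put $u=\lambda-\Delta-w$ and $v=w-\rho^2m$. Then $u,v\ge0$ and $u+v=\Pi-\Delta$. For $\lambda=\Lambda$, equality holds in (11), and $u=0$.

*Scalar Test Model:* Take independent centered Gaussian variables with the following variances, where $j\ge2$.

| $A_1$ | $B_1$ | $Y_1$ | $A_j$ | $B_j$ | $Z_j$ |
|---|---|---|---|---|---|
| $\sigma^2-\Delta-m$ | $m$ | $\sigma^2$ | $u$ | $v$ | $y\lambda$ |

The $A_j$ form the open layer and the $B_j$ the hidden layer. Put $S_0=0$ and $S_j=\rho S_{j-1}+A_j+B_j$. For $j\ge2$, define

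$$\mu_j=\mathbb E[S_j|A^{j-1},Y^{j-1}],\qquad Y_j=\mu_j+\gamma(S_j-\mu_j)+Z_j. \tag{12}$$

Here $\mu_j$ is a fixed linear function of $(A^{j-1},Y^{j-1})$. Finally, let $X_j'=S_j+E_j$, where $E_j\sim\mathcal N(0,\Delta)$ is independent of everything else. We use only one $X'_j$ at a time.

We claim that $\operatorname{Var}(S_j|A^j,Y^j)=m$ for all $j$. This holds for $j=1$. If it holds for $j-1$, then

$$\operatorname{Var}(S_j|A^{j-1},Y^{j-1})=\lambda-\Delta,\qquad\operatorname{Var}(S_j|A^j,Y^{j-1})=w,$$

and observing $Y_j$ reduces $w$ to $w/(1+\theta w)=m$.

Since $\gamma^2(\lambda-\Delta)+y\lambda=\lambda=\rho^2(m+\Delta)+q$, it follows that for $j\ge2$,

$$Y_j\ \text{ and }\ \rho X'_{j-1}+W\ \text{ both have law }\mathcal N(\mu_j,\lambda)\text{ given }(A^{j-1},Y^{j-1}), \tag{13}$$

where $W\sim\mathcal N(0,q)$ is independent. Moreover,

$$\mathbb E(X'_j-Y_j)^2=2\lambda-2\gamma(\lambda-\Delta)=g(\lambda). \tag{14}$$

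*Rate Allocation:* Define

$$R_A=\tfrac12\ln\frac\Pi{\Pi-u},\qquad R_B=\tfrac12\ln\Bigl(1+\frac v\Delta\Bigr),$$

and, for $j\ge2$,

$$r_A=I(A_j;Y_j|A^{j-1},Y^{j-1})=\tfrac12\ln\frac\lambda{\lambda-\gamma^2u},$$

$$r_B=I(B^j;Y_j|A^j,Y^{j-1})=\tfrac12\ln(1+\theta w).$$

The identities $\Pi-u=\Delta+v$ and $\lambda-\gamma^2u=y\lambda(1+\theta w)$ give $R_A+R_B=R$ and $r_A+r_B=R+C$.

We need $r_A\ge R_A$ and $r_B\ge R_B$, since the differences will be key rates. For $\lambda=\Lambda$, both follow from $u=0$. For $\lambda=\lambda^*$, we first show that

$$\lambda-\Pi+y\Pi\le\Delta. \tag{15}$$

If $\lambda=\Pi$, this follows from $y\le e^{-2R}$. Otherwise $\lambda\le\lambda_0$, and (11) gives

$$\lambda-\Pi+y\Pi\le y(2\lambda-\Delta)\le y(2\lambda_0-\Delta)=\sqrt y\,\Delta\le\Delta .$$

Inequality (15) says that $\lambda-\Delta\le b^2\Pi$, or $\gamma^2/\lambda\ge1/\Pi$. Hence $r_A\ge R_A$. It also gives $\theta\ge1/(y\Pi)\ge1/\Delta$. As $w\ge v$, we get $r_B\ge R_B$.

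*Codebook:* Fix $T$ and $\epsilon>0$. For $j\ge2$, use two indices:

- $U_j=(M_j^A,K_j^A)$, whose components have rates $R_A+\epsilon$ and $r_A-R_A$;
- $L_j=(M_j^B,K_j^B)$, whose components have rates $R_B+\epsilon$ and $r_B-R_B$.

The message is $M_j=(M_j^A,M_j^B)$, and the $K_j=(K_j^A,K_j^B)$ are independent uniform parts of the key. The first frame uses no key. Its message is $(U_1,L_1)$, with each component of rate

$$r_0=\tfrac12\ln\frac{\sigma^2}{\Delta}+\tfrac12\ln\frac1{1-\rho^2}+1 .$$

This one-time surplus is what keeps the second layer hidden in all later frames.

For every value of the indices, independently draw $\mathbf A_j(U^j)\sim P^n_{A_j}$ and $\mathbf B_j(U^j,L^j)\sim P^n_{B_j}$. From the selected codewords, the decoder computes $\mathbf S_j$ and a provisional output $\mathbf Y_j$ by applying the scalar recursions to each pixel. It draws $\mathbf Y_1$ and the noises $\mathbf Z_j$ privately.

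Let $Q_j$ be the auxiliary law in which $(U^j,L^j)$ is uniform, $\mathbf Y^j$ is generated in this way, and $X_j$ equals $\mathbf S_j$ plus independent $\mathcal N(0,\Delta)$ noise. On average over the codebook, the following four statements hold.

**(i)** *Under $Q_j$, the law of $X_j$ given $(U^{j-1},L^{j-1},K_j)$ is $\approx\mathcal N(\rho\mathbf S_{j-1},\Pi)$ for $j\ge2$. For $j=1$ it is $\approx\mathcal N(0,\sigma^2)$.*

Apply Lemma C.1 to the two message indices, with $O=A_j+B_j+E_j$. For $j\ge2$ the two information thresholds are $R_A$ and $R$. For $j=1$ both are below $r_0$.

**(ii)** *Under $Q_j$, the law of $(\mathbf Y^j,X_j)$ given $U^j$ is $\approx P^n_{Y^jX'_j|A^j}(\cdot|\mathbf A^j)$.*

Apply Lemma C.1 to $L_1,\dots,L_j$, with $V=A^j$ and $O=(Y^j,X_j')$. If $w=0$, all $B_k$ vanish and the claim is exact. Otherwise, for $k\le j$,

$$I(B^k;Y^j,X'_j|A^j)=(k-1)r_B+I(B^k;Y_{k+1},\dots,Y_j,X'_j\mid A^j,Y^k).$$

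For $k=j$, the last term is $\frac12\ln(1+m/\Delta)<r_0$. For $k<j$, the later variables depend on $B^k$ only through $S_{k+1}$, given $(A^j,Y^k)$. The last term is then at most

$$I(B^k;S_{k+1}|A^j,Y^k)=\tfrac12\ln(w/v)<r_0,$$

because $v\ge(1-\rho^2)w$. Thus every cumulative rate condition holds.

**(iii)** *For $j\ge2$, the average of $P^n_{Y^j|A^j}(\cdot|\mathbf A^j)$ over $U_j$ is $\approx P^n_{Y^j|A^{j-1}}(\cdot|\mathbf A^{j-1})$.*

This is the one-level case of Lemma C.1, since $I(A_j;Y^j|A^{j-1})=r_A$ and $U_j$ has rate $r_A+\epsilon$.

**(iv)** *Under $Q_j$, the empirical second-moment matrix of $(\mathbf A^j,\mathbf Y^j,X_j)$ over pixels converges in probability to the covariance matrix of $(A^j,Y^j,X'_j)$.*

After averaging over the codebook, the pixels are i.i.d. according to the scalar model.

For fixed $T$ there are finitely many such statements. We can therefore fix a sequence of codebooks for which all of them hold.

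*Encoder:* The encoder draws $M_j$ from $Q_j(\cdot\mid X_j,U^{j-1},L^{j-1},K_j)$. We claim that the actual law of $(U^j,L^j,X_j,\mathbf Y^j)$ is $\approx Q_j$.

For $j=1$, this follows from (i). Suppose it holds for $j-1$. Applying the source transition and appending the fresh key shows that $(U^{j-1},L^{j-1},K_j,X_j)$ is close in law to uniform indices with $X_j\sim\mathcal N(\rho\mathbf S_{j-1},\Pi)$. By (i), the same is true under $Q_j$. The remaining variables $M_j$ and $\mathbf Y^j$ are generated by the same kernels under both laws. This proves the claim.

*Perception Constraint:* For $j\ge2$, let $\Gamma_j$ be the following law: $U^{j-1}$ is uniform, $\mathbf Y^{j-1}$ is drawn from $P^n_{Y^{j-1}|A^{j-1}}(\cdot|\mathbf A^{j-1})$, and a third variable is drawn from $\mathcal N(\boldsymbol\mu_j,\lambda)$.

By (ii) at time $j-1$, the source transition and (13), the actual law of $(U^{j-1},\mathbf Y^{j-1},X_j)$ is $\approx\Gamma_j$. By (ii) at time $j$, (iii) and (13), so is the law of $(U^{j-1},\mathbf Y^{j-1},\mathbf Y_j)$. Hence

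$$P_{\mathbf Y^{j-1}X_j}\approx P_{\mathbf Y^{j-1}\mathbf Y_j}. \tag{16}$$

We now make this relation exact. Put $\hat X_1=\mathbf Y_1$. Suppose that $\hat X^{j-1}$ has been constructed with $\Pr(\hat X^{j-1}\ne\mathbf Y^{j-1})\to0$. By (16), the laws of $(\hat X^{j-1},\mathbf Y_j)$ and $(\hat X^{j-1},X_j)$ are close, and they have the same first marginal.

For each value of $\hat X^{j-1}$, take the standard maximal coupling of the two conditional laws. The decoder draws $\hat X_j$ from this coupling given $\mathbf Y_j$. This requires only $(\hat X^{j-1},\mathbf Y_j)$, private randomness and knowledge of the code. Then 0-PLF-SA holds exactly at time $j$, and $\Pr(\hat X_j\ne\mathbf Y_j)\to0$. The decoder continues to use the provisional outputs in (12).

*Distortion Constraint:* By (iv), (14) and the preceding approximations, $\frac1n\|X_j-\hat X_j\|^2\to g(\lambda)$ in probability for $j\ge2$. Both $X_j$ and $\hat X_j$ have law $\mathcal N(0,\sigma^2)$, so these normalized errors are bounded in $L^2$. Their expectations therefore converge as well. The first frame has distortion $2\sigma^2$.

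The rate is at most $R+2\epsilon+2r_0/T+o(1)$, and the key rate is at most $C+o(1)$. Let $n\to\infty$, then $T\to\infty$, and then $\epsilon\to0$. A diagonal sequence with $\lambda=\lambda^*$ is admissible and achieves $g(\lambda^*)$. ∎

### C.3. 0-PLF-JD and 0-PLF-FMD

*Joint Distribution:* Use the code above with $\lambda=\Lambda$, so that $A_j=0$ for $j\ge2$. By (13), the scalar variables $Y_1,\,Y_2-\mu_2,\dots,Y_T-\mu_T$ are then independent and centered given $A^T$, with variances $\sigma^2,\Lambda,\dots,\Lambda$. Let the decoder form

$$\tilde{\mathbf Y}_1=\mathbf Y_1,\qquad\tilde{\mathbf Y}_j=\rho\tilde{\mathbf Y}_{j-1}+\sqrt{q/\Lambda}\,(\mathbf Y_j-\boldsymbol\mu_j).$$

By (ii) at time $T$, the actual law of $\tilde{\mathbf Y}^T$ is $\approx P_{X^T}$. The same sequential correction, now with target $\mathcal N(\rho\hat X_{j-1},q)$, enforces 0-PLF-JD exactly.

In the scalar model, $k_j=\mathbb E[X'_j\tilde Y_j]=\mathbb E[S_j\tilde Y_j]$ satisfies

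$$k_1=0,\qquad k_j=\rho^2k_{j-1}+b\sqrt{q(\Lambda-\Delta)}.$$

Therefore

$$k_j\to\frac{b\sqrt{q(\Lambda-\Delta)}}{1-\rho^2}=\sqrt{\bigl(\sigma^2-\Delta(R)\bigr)\bigl(\sigma^2-\Delta(R+C)\bigr)} .$$

By (iv) and the same $L^2$ bound, the distortion of frame $j$ tends to $2\sigma^2-2k_j$ as $n\to\infty$. Averaging over frames gives the stated value of $D_{\rm JD}$.

*Framewise Marginals:* Fix $\epsilon>0$. By the preceding construction, there is a fixed-length 0-PLF-JD code with a finite key, rate at most $R+\epsilon$, and distortion at most $D_{\rm JD}(R,\infty)+\epsilon$. Apply it to consecutive groups of frames, using the same key each time.

By stationarity, each group has the same joint law with the key. Thus 0-PLF-FMD holds and the distortion is unchanged, while the key rate tends to zero as the number of groups grows. Hence $D_{\rm FMD}(R,C)\le D_{\rm JD}(R,\infty)$ for every $C\ge0$. This matches Appendix B.2 and completes the proof of Theorem 3.3. ∎
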